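# Signal Bound Disturbance Attenuation Regulator: Turnpike Exit and Instability at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a long horizon makes the first control move of the signal bound disturbance attenuation regulator (SiDAR) a good feedback law. We assume matched disturbances, positive definite weights, and a terminal weight no larger than the steady-state Riccati matrix. For every degenerate system, the gain applied near the origin misses the optimal $H_\infty$ level by a fixed margin. This happens for infinitely many horizons, and for all long horizons when the Riccati recursion is nondecreasing. On an open set of stable two-state plants, every sufficiently long horizon makes the origin unstable. For another stable plant, every arithmetic progression contains both stabilizing and destabilizing horizons. When the steady state has a simple resonance and the terminal weight lies strictly below it, we give an explicit asymptotic formula for the gain and show that any exponential instability has amplitude of exact order $N^{-3/2}$ in the horizon $N$. For all long horizons, taking the multiplier bound from a horizon that is longer by a fixed number of stages restores global exponential stability.

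## 1 Introduction

The signal bound disturbance attenuation regulator (SiDAR) minimizes the worst-case quadratic cost of a linear system against disturbances of bounded total energy. Mannini and Rawlings [2], extending Didinsky and Başar [3], reduce it to a Riccati recursion and a scalar optimization over a multiplier. In [1] they study long horizons. They call a system *degenerate* if the constraint on the multiplier is inactive in the steady state, and they observe that the Riccati recursion then leaves its plateau just before reaching the initial stage.

That departure matters for feedback, because the initial stage supplies the only control move that a receding horizon implementation applies. We ask three questions: (i) where does the recursion go when it leaves the plateau? (ii) does the resulting gain attenuate and stabilize once the horizon is long enough? (iii) if not, how can it be repaired?

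Under the assumptions of Section 2, the contributions are:

- a proof of the turnpike property, with boundary layers of bounded length (Proposition 5)
- a nonvanishing attenuation gap along infinitely many horizons for every degenerate system, with no genericity assumption (Proposition 6)
- explicit formulas for the exit at a simple resonance; the complex case needs a strict bound on the terminal weight, and the exit can then depend on that weight at every horizon (Propositions 7 and 8)
- an open set of stable plants that are destabilized by every long horizon, and a stable plant whose stabilizing horizons are not eventually periodic (Proposition 10)
- a repair for all systems at long horizons, and the order of the instability for simple resonances under the strict terminal bound (Propositions 11 and 12)

In nominal model predictive control, stability need not be monotone in the horizon [5], but long horizons stabilize under standard assumptions [6]. The same is true of the linear quadratic game at a fixed attenuation level above the optimum [4]. Schemes that vary the level add a safeguard, either a dissipation constraint [9] or a lower bound tied to the terminal weight [7, 8]. We show that a long horizon cannot replace such a safeguard, even for an unconstrained stable plant with the optimal $H_\infty$ terminal weight. The closest negative result is due to Salizzoni et al. [10]. They give linear quadratic Nash games whose coupled recursion converges to a nonstabilizing solution or, numerically, fails to converge. Our mechanism is different. The problem is zero-sum, its limiting multiplier and steady-state gain are optimal, and the failure comes from optimizing the multiplier.

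Eigenvalues on the stability boundary at the optimal $H_\infty$ level are classical [11]. Following orbits through a fixed point that has just disappeared is the idea of parabolic implosion, due to Douady and Lavaurs [12]. The multiplier expansion used as a step in Lemma 21 parallels the extreme eigenvalue asymptotics of Toeplitz matrices [13, 14].

Section 2 sets up the problem, Section 3 analyzes the gains, and Section 4 treats the closed loop. Section 5 gives exact examples and Section 6 concludes. Full proofs are in the appendix.

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\rho(\cdot)$ is the spectral radius, and $\mathcal R(\cdot)$ is the range. A prime denotes transposition, without conjugation for complex matrices. The Loewner order is written $\preceq$, and $\max\operatorname{eig}$ is the largest eigenvalue of a real symmetric matrix.

## 2 Problem Setup and Preliminaries

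### 2.1 Problem Setup

The system is
$$x^+=Ax+Bu+Gw,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ w\in\mathbb R^q .$$
The cost is $\sum_{k<N}(x_k'Qx_k+u_k'Ru_k)+x_N'P_fx_N$, and the disturbance satisfies $\sum_{k<N}|w_k|^2\le\alpha$ with $\alpha>0$. The first two assumptions are those of [1].

**Assumption 1.** $(A,B)$ is stabilizable and $Q,R,P_f\succ0$.

**Assumption 2.** $G\ne0$ and $\mathcal R(G)\subseteq\mathcal R(B)$.

### 2.2 Finite Horizon Solution

For $\lambda\in(0,\infty]$, call $P\succeq0$ *admissible at* $\lambda$ if $|G'PG|\le\lambda$. Put $S_\lambda=BR^{-1}B'-GG'/\lambda$ and
$$
\begin{aligned}
F_\lambda(P)&=(I+S_\lambda P)^{-1}A, & \Phi_\lambda(P)&=Q+A'PF_\lambda(P),\\
K_\lambda(P)&=-R^{-1}B'PF_\lambda(P), & J_\lambda(P)&=\lambda^{-1}G'PF_\lambda(P).
\end{aligned}
$$
By Lemma 14, these maps are continuous in $(1/\lambda,P)$ on the closed set of admissible pairs. The *orbit* of $P$ is the sequence $P,\Phi_\lambda(P),\Phi_\lambda^2(P),\dots$, continued as long as its terms are admissible. We call the orbit admissible if it continues forever.

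Let $P_k(\lambda)$ be the orbit of $P_f$, so that $\Pi_k=P_{N-k}$ in the notation of [1]. The multipliers for which $P_0,\dots,P_{N-1}$ are admissible are those that make all $N$ maximizations concave. They form an interval $[\lambda_1(N),\infty]$, and $\lambda_1(N)$ is nondecreasing in $N$.

By [2, Propositions 7 and 8], $x'P_N(\lambda)x$ is convex in $\lambda$, and the first SiDAR control is
$$u=K_{\lambda^*}\big(P_{N-1}(\lambda^*)\big)x,\qquad \lambda^*=\arg\min_{\lambda\ge\lambda_1(N)}\ x'P_N(\lambda)x+\alpha\lambda. \tag{1}$$
Near the origin $\lambda^*=\lambda_1(N)$. The gain at stage $j$ for this multiplier is
$$K_j(N)=K_{\lambda_1(N)}\big(P_{N-1-j}(\lambda_1(N))\big).$$
Thus (1) reads $u=K_0(N)x$ in a neighborhood of the origin.

### 2.3 Steady State and System Classes

The steady-state problem of [1] at $x_0=0$ asks for the least $\bar\lambda$ at which $\Phi_\lambda$ has an admissible fixed point. For $\lambda\ge\bar\lambda$, the orbit of $0$ increases to the least admissible fixed point $\Pi(\lambda)$. Write $\bar\Pi=\Pi(\bar\lambda)$, and let $\bar F,\bar K,\bar J$ be the corresponding matrices.

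**Assumption 3.** The minimum $\bar\lambda$ is attained, and $P_f\preceq\bar\Pi$.

Attainment underlies the classification in [1], and the inequality is used in the convergence proof there. We verify both directly in the examples.

Let $E$ and $E_s$ be the spectral subspaces of $\bar F$ for eigenvalues of modulus at least one and less than one, respectively.

**Definition 4 (System classes).** A system is *degenerate* if $\bar\lambda>|G'\bar\Pi G|$. A degenerate system has a *real resonance* if $\dim E=1$. It has a *complex resonance* if $\dim E=2$ and the eigenvalues of $\bar F$ on $E$ are not real. Either case is a *simple resonance*.

Since $\Pi(\lambda)\preceq\bar\Pi$, degeneracy gives $\lambda>|G'\Pi(\lambda)G|$ for all $\lambda\ge\bar\lambda$, as required in [1].

## 3 Long Horizon Gains

We first locate the plateau and bound the layers at its two ends.

**Proposition 5 (Turnpike).** *Let Assumptions 1–3 hold. Then $\rho(\bar F)\le1$, and $P_k(\lambda)$ is bounded uniformly over all $N$, $k\le N$ and $\lambda\ge\lambda_1(N)$. For each $\eta>0$ there is a $d$ such that*
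$$|P_k(\lambda)-\Pi(\max\{\lambda,\bar\lambda\})|\le\eta\qquad\text{whenever }\lambda\ge\lambda_1(N),\quad d\le k\le N-d .$$
*If $\rho(\bar F)<1$, the estimate holds for $d\le k\le N$.*

**Proof sketch.** Orbits that leave the plateau have a limit defined for all negative times. This limit lies above the fixed point and agrees with it on the stable subspace. Such an orbit loses admissibility in finite time. See Section 7.1.

Let $\Gamma(K)$ be the squared $H_\infty$ norm from $w$ to $(Q^{1/2}x,R^{1/2}u)$ under $u=Kx$. Set $\Gamma(K)=\infty$ if $\rho(A+BK)\ge1$.

**Proposition 6 (Attenuation gap).** *Let Assumptions 1–3 hold. Then $\min_K\Gamma(K)=\Gamma(\bar K)=\bar\lambda$, and:*

1. *$K_j(N)\to\bar K$ when $j\to\infty$ and $N-j\to\infty$. If $\rho(\bar F)<1$, then also $K_0(N)\to\bar K$.*
2. *For every degenerate system, $\rho(\bar F)=1$ and $\limsup_N\Gamma(K_0(N))>\bar\lambda$.*
3. *For every degenerate system with $P_f\preceq\Phi_{\bar\lambda}(P_f)$,*
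$$\liminf_{N\to\infty}\Gamma(K_j(N))>\bar\lambda\qquad\text{for each fixed }j\ge0.$$

The condition in item 3 holds for $P_f\preceq Q$, for the linear quadratic regulator weight $\Pi(\infty)$, and for $\bar\Pi$ itself.

**Proof sketch.** A limit of asymptotically optimal gains must agree with $\bar K$ on $E$. The active constraint in the exit layer prevents this. See Section 7.1.

For a simple resonance, the exit can be computed.

**Proposition 7 (Exit: real resonance).** *Let Assumptions 1–3 hold and let the resonance be real, with $c'\bar F=\pm c'$ and $c\ne0$. Then*
$$P_{N-1}(\lambda_1(N))\to\bar\Pi+\frac{cc'}{h},\qquad h=c'G(\bar\lambda I-G'\bar\Pi G)^{-1}G'c>0,$$
*and $K_0(N)\to K_{\bar\lambda}(\bar\Pi+cc'/h)$.*

**Proof sketch.** Every limit has the form $\bar\Pi+tcc'$, and the active constraint fixes $t$. See Section 7.1.

For a complex resonance with eigenvalues $e^{\pm i\theta}$, put $W=(I+S_{\bar\lambda}\bar\Pi)^{-1}S_{\bar\lambda}$. Choose state coordinates in which
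$$\bar F=\begin{bmatrix}U(\theta)&0\\0&F_s\end{bmatrix},\qquad U(\varphi)=\begin{bmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{bmatrix},\qquad \operatorname{Tr}W_{11}=-2. \tag{2}$$
Let $C=[\,I_2\ \ 0\,]$, and let $Y$ be the symmetric solution of
$$Y-\bar FY\bar F'=W+C'C,\qquad\operatorname{Tr}Y_{11}=0 .$$
For $P_f\prec\bar\Pi$, let $Z_f$ be the Schur complement of the $(2,2)$ block in $(P_f-\bar\Pi)^{-1}+Y$; for $n=2$ it is the whole matrix. Lemma 20 shows that these objects exist. Define
$$
\begin{aligned}
H&=CG(\bar\lambda I-G'\bar\Pi G)^{-1}G'C',\\
Z(\varphi)&=U(\varphi)'Z_fU(\varphi)-Y_{11},\\
\tau(\varphi)&=\max_{j=0,1,\dots}\big[\max\operatorname{eig}\big(H-Z(\varphi-j\theta)\big)-j\big].
\end{aligned}
$$
Only boundedly many $j$ can attain the maximum, so $\tau$ is continuous.

**Proposition 8 (Exit: complex resonance).** *Let Assumptions 1–3 hold, let the resonance be complex, and let $P_f\prec\bar\Pi$. With $\varphi_N=(N-1)\theta$,*
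$$P_{N-1}(\lambda_1(N))=\bar\Pi+C'\big[\tau(\varphi_N)I+Z(\varphi_N)\big]^{-1}C+o(1). \tag{3}$$

**Proof sketch.** Below $\bar\lambda$ the fixed point continues as a complex symmetric matrix, and the recursion can be solved exactly around it. This determines the exit up to one scalar, which admissibility fixes. See Section 7.1.

**Remark 9 (Memory of the terminal weight).** The traceless part of $Z_f$ crosses the plateau undamped, rotated through an angle proportional to $N$. As a result, $\Pi_0(\lambda^*(N))$ need not converge at $x_0=0$. Section 5.3 gives an example, so the matrix limit stated for all degenerate systems in [1] requires a restriction. Proposition 7 establishes it for real resonances.

## 4 Receding Horizon SiDAR

The *receding horizon SiDAR* applies (1) at every time with the same $N$ and $\alpha$. We consider the undisturbed closed loop, in which no budget is spent. The origin is locally exponentially stable if $\rho(A+BK_0(N))<1$ and unstable if $\rho(A+BK_0(N))>1$.

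**Proposition 10 (Instability at long horizons).** *The following occur under Assumptions 1–3 with $n=2$ and $\rho(A)<1$.*

1. *For each $\rho_0>1$ there is a nonempty open set of data $(A,B,G,Q,R)$, with $m=2$ and $q=1$, on which*
$$\lim_{N\to\infty}\rho(A+BK_0(N))>\rho_0\qquad\text{for every }0\prec P_f\preceq\bar\Pi .$$
2. *There are data with $m=q=1$ and $P_f\prec\bar\Pi$ for which the horizons with $\rho(A+BK_0(N))<1$, and those with $\rho(A+BK_0(N))>1$, both have positive lower density in every infinite arithmetic progression.*

**Proof sketch.** Apply Propositions 7 and 8 to the examples of Section 5 and perturb. See Section 7.1.

The repair changes only the lower bound on the multiplier.

**Proposition 11 (Stability bound and repair).** *Let Assumptions 1–3 hold. There are constants $d$, $b>0$ and $a\in(0,1)$ with the following property. Let $N\ge d$ and $\alpha>0$, and replace the constraint in (1) by $\lambda\ge\mu$ for any finite $\mu\ge\lambda_1(N)$. Then every undisturbed closed-loop trajectory satisfies*
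$$|x_k|^2\le b\,a^k|x_0|^2+b\,\alpha\max\{\lambda_1(N+d)-\mu,\,0\}. \tag{4}$$
*In particular, $\mu=\lambda_1(N+d)$ and $\mu=\bar\lambda$ both give global exponential stability. If $\rho(\bar F)<1$, the last term in (4) can be omitted.*

**Proof sketch.** For $\lambda\ge\lambda_1(N+d)$, both $P_{N-1}$ and $P_N$ lie on the plateau. The optimal cost then serves as a Lyapunov function. See Section 7.1.

For the unmodified law, define the escape radius
$$\delta_N=\lim_{\varepsilon\downarrow0}\ \sup\{|x_k|:\ |x_0|\le\varepsilon,\ k\ge0\}.$$

**Proposition 12 (Size of the instability).** *Let Assumptions 1–3 hold, let the resonance be simple, and let $P_f\prec\bar\Pi$. There are $b_1,b_2>0$ such that, for all $\alpha>0$ and all large $N$ with $\rho(A+BK_0(N))>1$,*
$$b_1\sqrt\alpha\,N^{-3/2}\le\delta_N\le b_2\sqrt\alpha\,N^{-3/2}.$$
*The upper bound also holds for $\limsup_k|x_k|$ from every initial state.*

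**Proof sketch.** The last term of (4) is $O(\alpha N^{-3})$, and the law is linear on a ball of the matching radius. See Section 7.1.

**Remark 13.** These results concern reuse of the first move. They do not affect the optimality of the shrinking horizon policy of [2] for its own finite horizon problem.

## 5 Examples

All values below are exact. In each example, Lemma 16(4) certifies the stated steady state.

### 5.1 A Scalar System

System 2 of [1] has $A=1/2$, $B=G=R=1$, $Q=1/5$ and $P_f=1/4$. Here $\bar\lambda=4/9$, $\bar\Pi=2/5$, $\bar F=1$ and $\bar K=-2/5$. Proposition 7 gives $K_0(N)\to-1/2$, whose attenuation level is $9/20>4/9$. The gap is present, but the loop is stable.

### 5.2 Every Long Horizon Destabilizes

Let $G=(2,1)'$, $c=(1,-1)'$ and $v=(s,-1)'$, with $s\in\mathbb R$. Set
$$B=I,\qquad R=I+vv',\qquad A=\tfrac16(I+R^{-1})Gc',$$
$$\bar\Pi=(I+GG')^{-1},\qquad Q=\bar\Pi-\tfrac1{36}\big(G'(I+R^{-1})G\big)cc'.$$
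Then $Q\succ0$, because $G'(I+R^{-1})G\le10$ and $c'\bar\Pi^{-1}c=3$. Also $\rho(A)\le(1+\sqrt{10})/6<1$.

Since $\bar\Pi^{-1}+S_1=I+R^{-1}$, the matrix $\bar\Pi$ is a fixed point at $\bar\lambda=1$, with
$$\bar F=Gc',\qquad A+B\bar K=\tfrac16Gc',\qquad\bar J=\tfrac56c',\qquad G'\bar\Pi G=\tfrac56 .$$
As $c'G=1$, the system is degenerate with a real resonance, and $h=6$.

For $0\le e\le1/3$, take $\lambda=1-e/2$ and $P=\bar\Pi+(1/6-e/2)cc'$, so that $G'PG=\lambda$. The vector $l=(-e,1-e)'$ satisfies $l'PG=0$. Hence $P^{-1}-GG'/\lambda=ll'/(l'Pl)$, and the matrix inversion lemma gives
$$A+BK_\lambda(P)=\frac{l\,l'RA}{l'Pl+l'Rl}. \tag{5}$$
At $e=0$ the eigenvalues of (5) are $0$ and $(2s-3)/18$. By Proposition 7, for every $0\prec P_f\preceq\bar\Pi$,
$$\rho(A+BK_0(N))\to|2s-3|/18. \tag{6}$$

The case $s=12$, $P_f=\bar\Pi$ can be checked without asymptotics. Each $P_k-\bar\Pi$ is a multiple of $cc'$ and the orbit is nondecreasing. Therefore (5) applies at horizon $N$ with $e=2(1-\lambda_1(N))$. Its nonzero eigenvalue is
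$$\zeta(e)=\frac{21+259e}{18+111e+741e^2}.$$
For $N=1$ we have $e=1/3$ and $\zeta=161/206<1$. Inequality (8) below gives $G'P_1(0.9)G\ge65/72>0.9$, so $0\le e<1/5$ for all $N\ge2$. On this interval $\zeta>1$. Thus the plant is stable, horizon one is locally stabilizing, and the steady-state gain is stabilizing, but **every horizon $N\ge2$ is destabilizing**.

Each of these horizons also creates a permanent offset. The matrix $A+BK_\lambda(P_{N-1}(\lambda))$ has rank at most one. Its trace exceeds $1$ at $\lambda_1(N)$ and equals $1/6$ at $\lambda=1$. At some intermediate $\lambda^\circ$ it therefore has a fixed vector $x$, and $c'x\neq0$. The function $x'P_N(\lambda)x$ is convex, nonincreasing, rational and nonconstant, so its derivative at $\lambda^\circ$ is negative. Scale $x$ to make this derivative $-\alpha$. Then $\lambda^*=\lambda^\circ$ in (1), and $\pm x$ are nonzero closed-loop equilibria.

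### 5.3 Stability Depends on the Parity of the Horizon

Let $B=G=(0,1)'$, $R=49$, $\bar\lambda=49/50$ and $\bar\Pi=\operatorname{diag}(3/8,1/2)$. For $\theta$ near $\pi/2$, set
$$A=\operatorname{diag}(1,\tfrac12)\,U(\theta),\qquad Q=\bar\Pi-U(\theta)'\operatorname{diag}(\tfrac38,\tfrac14)\,U(\theta). \tag{7}$$
At $\theta=\pi/2$ we have $Q=I/8$ and $\rho(A)=1/\sqrt2$. Since $S_{\bar\lambda}=\operatorname{diag}(0,-1)$, the matrix $\bar\Pi$ is a fixed point with $\bar F=U(\theta)$, $W=\operatorname{diag}(0,-2)$ and $H=\operatorname{diag}(0,25/12)$. Define $P_f$ by
$$(\bar\Pi-P_f)^{-1}=\begin{bmatrix}125/12&-2\\-2&3\end{bmatrix}.$$
This matrix exceeds $\bar\Pi^{-1}$, so $0\prec P_f\prec\bar\Pi$.

Take $\theta=\pi/2$. Then $Y=\operatorname{diag}(1/2,-1/2)$ and
$$Z(0)=\begin{bmatrix}-125/12&2\\2&-3\end{bmatrix},\qquad Z(\tfrac\pi2)=\begin{bmatrix}-4&-2\\-2&-113/12\end{bmatrix}.$$
These give $\tau(0)=133/12$ and $\tau(\pi/2)=12$. By (3), $P_{N-1}-\bar\Pi$ tends to
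$$\frac1{50}\begin{bmatrix}291&-72\\-72&24\end{bmatrix}\quad(N\text{ odd}),\qquad\frac1{200}\begin{bmatrix}31&24\\24&96\end{bmatrix}\quad(N\text{ even}).$$
In both limits $G'PG=\bar\lambda$, so stationarity in $w$ gives $G'P(A+BK)=0$. The closed-loop eigenvalues are then $0$ and $-P_{12}/P_{22}$. Hence
$$\rho(A+BK_0(N))\to\begin{cases}72/49,&N\text{ odd},\\ 6/49,&N\text{ even}.\end{cases}$$

With $P_f=Q$ instead, the bracket in (3) alternates between $\operatorname{diag}(3/4,25/12)$ and $\operatorname{diag}(17/12,25/12)$. Both limiting loops are now deadbeat, so the terminal weight decides stability at arbitrarily long horizons. The matrix $\Pi_0-\bar\Pi$ still has two limit points, $\operatorname{diag}(12,4/3)$ and $\operatorname{diag}(12,12/17)$.

## 6 Summary

For a degenerate system, the first SiDAR move near the origin is computed inside an exit layer that persists as the horizon grows. The resulting gain does not converge to an $H_\infty$ optimal gain, and it can destabilize a stable plant at every long horizon. Moving the layer a fixed number of stages beyond the horizon restores stability.

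Table 1 collects the results. We have not treated terminal weights that violate Assumption 3. For nondegenerate systems with $\rho(\bar F)=1$, Propositions 5 and 11 apply, but we have not determined the limit of $K_0(N)$.

**Table 1.** The first SiDAR gain at long horizons under Assumptions 1–3

| System | Gain $K_0(N)$ | Unmodified receding horizon law |
|---|---|---|
| Nondegenerate, $\rho(\bar F)<1$ | Converges to $\bar K$ | Globally exponentially stable |
| Any degenerate system | $\limsup\Gamma(K_0(N))>\bar\lambda$ | Practically stable, by (4) |
| Real resonance | Converges to a suboptimal gain | Can be unstable for all large $N$ |
| Complex resonance, $P_f\prec\bar\Pi$ | Asymptotically quasi-periodic | Stability can alternate with $N$ |

## 7 Appendix

Lemmas 14–16 use only Assumptions 1 and 2. The remaining lemmas use Assumptions 1–3.

**Lemma 14 (Saddle point and monotonicity).** *Let $P$ be admissible at $\lambda$. Then $I+P^{1/2}S_\lambda P^{1/2}\succ0$, so $I+S_\lambda P$ is invertible. If $\tilde\lambda\ge\lambda$ and $0\preceq\tilde P\preceq P$, then*
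$$\Phi_\lambda(P)\succeq\Phi_{\tilde\lambda}(\tilde P)+(\tilde\lambda-\lambda)\tilde J'\tilde J,\qquad\tilde J=J_{\tilde\lambda}(\tilde P). \tag{8}$$
*Let $\psi(u,w)=x'Qx+u'Ru-\lambda|w|^2+|P^{1/2}(Ax+Bu+Gw)|^2$. With $K=K_\lambda(P)$ and $J=J_\lambda(P)$, for all $u,w$,*
$$\psi(Kx,w)\le x'\Phi_\lambda(P)x\le\psi(u,Jx)-|R^{1/2}(u-Kx)|^2. \tag{9}$$
*For an infinite multiplier, the corresponding disturbance terms are zero. In particular $\Phi_\lambda(P)\succeq Q$.*

**Proof.** The first matrix is the sum of $I-P^{1/2}GG'P^{1/2}/\lambda\succeq0$ and $P^{1/2}BR^{-1}B'P^{1/2}\succeq0$. A common null vector $y$ has $B'P^{1/2}y=0$. Assumption 2 gives $G'P^{1/2}y=0$, and hence $y=0$.

The function $\psi$ is convex in $u$, with quadratic part at least $R$, and concave in $w$. Substitution shows that $(Kx,Jx)$ is stationary with value $x'\Phi_\lambda(P)x$. This proves (9). To obtain (8), put $w=\tilde Jx$ in the left inequality for $(\lambda,P)$ and use the right inequality for $(\tilde\lambda,\tilde P)$. ∎

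In the next two lemmas, $X$ is an admissible fixed point at $\lambda$. Write $S=S_\lambda$, $F=F_\lambda(X)$, $J=J_\lambda(X)$ and
$$W=(I+SX)^{-1}S,\qquad W_k=\sum_{i<k}F^iWF'^i .$$
The subspaces $E$ and $E_s$ refer to this $F$. The difference identities are standard Riccati algebra [15].

**Lemma 15 (Riccati identities).** *Along an orbit $X+\Delta_k$,*
$$\Delta_{k+1}=F'\Delta_k(I+W\Delta_k)^{-1}F,\qquad\Delta_k=F'^k\Delta_0(I+W_k\Delta_0)^{-1}F^k, \tag{10}$$
*and the inverses exist. For admissible $X+\Delta$,*
$$K_\lambda(X+\Delta)-K_\lambda(X)=-R^{-1}B'(I+XS)^{-1}\Delta(I+W\Delta)^{-1}F. \tag{11}$$
*Moreover $\Theta:=X^{-1}-W-FX^{-1}F'\succ0$, and*
$$X^{-1}-W_k=F^kX^{-1}F'^k+\sum_{i<k}F^i\Theta F'^i. \tag{12}$$
*Identity (10) also holds for a complex symmetric fixed point $X$ with $I+SX$ invertible.*

**Proof.** For $P=X+\Delta$ we have $I+SP=(I+SX)(I+W\Delta)$ and
$$P(I+SP)^{-1}-X(I+SX)^{-1}=(I+XS)^{-1}\Delta(I+SP)^{-1}.$$
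These give (11) and the first part of (10). For the second part, put $T_k=I+W_k\Delta_0$ and use induction with
$$\det(T_{k+1}T_k^{-1})=\det(I+W\Delta_k),\qquad T_{k+1}T_k^{-1}F^k=F^k(I+W\Delta_k).$$

The fixed point equation is $X=Q+F'(X+XSX)F$, where $X+XSX\succ0$ by Lemma 14. Since $Q\succ0$, Schur complements give $(X+XSX)^{-1}\succ FX^{-1}F'$. The left side equals $X^{-1}-W$, so $\Theta\succ0$. Telescoping gives (12). ∎

The first part of item 4 below is a simple case of null controllability with vanishing energy [17].

**Lemma 16 (Fixed points).**

1. *If $P\succeq X$ has an admissible orbit, then $(P-X)E=0$.*
2. *If $JE=0$, then $E=\{0\}$.*
3. *If $X\preceq\tilde X$ for an admissible fixed point $\tilde X$ at some $\tilde\lambda<\lambda$, then $\rho(F)<1$.*
4. *If the powers of $F$ are bounded, the orbit of $0$ converges to $X$. If also $\rho(F)=1$, then $\bar\lambda$ is attained and $(\lambda,X)=(\bar\lambda,\bar\Pi)$.*

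**Proof.** 1. Put $L=(P-X)^{1/2}$. By monotonicity, $X+sL^2$ has an admissible orbit for each $s\in[0,1]$. By (10), $I+sLW_kL$ is nonsingular for all these $s$, and is therefore positive definite. Now (12) gives
$$\sum_{i\ge0}LF^i\Theta F'^iL\preceq I+LX^{-1}L .$$
Thus $LF^i\to0$, which implies $LE=0$.

2\. On $E$ we have $F=A+BK_\lambda(X)$. By (9) with $w=0$, $x'Xx\ge x'Qx+(Fx)'X(Fx)$ there. Hence $F^kx\to0$ for all $x\in E$, so $E=\{0\}$.

3\. The orbit of $\tilde X$ at $\lambda$ stays below $\tilde X$, so $(\tilde X-X)E=0$ by item 1. By (8), $\tilde X\succeq X+(\lambda-\tilde\lambda)J'J$. Hence $JE=0$, which is automatic if $\lambda=\infty$. Apply item 2.

4\. Let $|F^i|\le\kappa$ and $\Theta\succeq\epsilon I$ with $\epsilon>0$. Since $F^kF'^k\preceq\kappa^2F^iF'^i$ for $i<k$, (12) gives $X^{-1}-W_k\succeq k\epsilon\kappa^{-2}F^kF'^k$. By (10),
$$0\preceq X-\Phi_\lambda^k(0)=F'^k(X^{-1}-W_k)^{-1}F^k\preceq\frac{\kappa^2}{k\epsilon}I .$$
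Every admissible fixed point at a multiplier $\tilde\lambda\le\lambda$ bounds this orbit, and so lies above $X$. If $\rho(F)=1$, item 3 excludes $\tilde\lambda<\lambda$. ∎

**Lemma 17 (Basic limits).** *For $\lambda\in[\bar\lambda,\infty]$ we have $P_k(\lambda)\to\Pi(\lambda)$. Also $\lambda_1(N)\uparrow\bar\lambda$.*

**Proof.** The orbit of $P_f$ lies between those of $0$ and $\bar\Pi$. This settles $\lambda=\bar\lambda$ and shows $\lambda_1(N)\le\bar\lambda$. For $\lambda>\bar\lambda$, the orbit of $\bar\Pi$ decreases to a fixed point, which is $\Pi(\lambda)$ by Lemma 16(3,4).

Suppose that $\mu=\lim\lambda_1(N)<\lambda<\bar\lambda$. The orbit of $0$ is then admissible at $\mu$ and at $\lambda$. By (9), $x'\Phi_\lambda^k(0)x$ is the minmax value, over causal controls, of the $k$-stage cost with zero terminal weight minus $\lambda\sum|w_i|^2$.

Superpose a stabilizing control for the undisturbed initial state $x$ and the level-$\mu$ control for the zero initial state. The square root of the resulting cost is at most $\kappa|x|+(\mu\sum|w_i|^2)^{1/2}$, with $\kappa$ independent of $k$. Hence $\Phi_\lambda^k(0)\preceq\kappa^2\lambda(\lambda-\mu)^{-1}I$. This nondecreasing orbit converges to an admissible fixed point, contradicting $\lambda<\bar\lambda$. ∎

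The next lemma is the main compactness step.

**Lemma 18 (Leaving the plateau).** *Let $k_i\to\infty$, $k_i\le N_i$, and $\lambda_1(N_i)\le\lambda^i\to\lambda\in[\bar\lambda,\infty]$. Put $X=\Pi(\lambda)$, with its subspaces $E$ and $E_s$. Then $P_{k_i}(\lambda^i)-X$ is bounded, and each limit point $D$ satisfies $D\succeq0$ and $DE_s=0$. If $N_i-k_i\to\infty$, the sequence tends to zero.*

**Proof.** Suppose that the norms stay above some $\eta>0$. It suffices to find a subsequence along which $N_i-k_i$ is bounded and the matrices converge to such a $D$. Decrease $\eta$ so that $\rho(F|_{E_s})^2<1-\eta|W|$, reading the left side as zero if $E_s=\{0\}$.

By Lemma 17, choose $k_*$ with $|P_k(\lambda)-X|<\eta/2$ for $k\ge k_*$. Let $m_i$ be the first $k\ge k_*$ with $|P_k(\lambda^i)-X|>\eta$. Then $m_i\le k_i$ for large $i$, and $m_i\to\infty$ by continuity.

Pass to a subsequence on which $N_i-m_i\to M\in\{0,1,\dots,\infty\}$ and $P_{m_i+j}(\lambda^i)-X\to D_j$ for every $j<0$. Continuity of $\Phi$ extends this convergence to every finite $j\le M$. The matrices $X+D_j$ follow the recursion at $\lambda$ and are admissible for $j<M$. They satisfy $|D_j|\le\eta$ for $j<0$ and $|D_0|\ge\eta$.

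For every $k$ we have $X+D_j=\Phi_\lambda^k(X+D_{j-k})\succeq\Phi_\lambda^k(0)$. Letting $k\to\infty$ gives $D_j\succeq0$. For $j<0$, (10) then gives $D_{j+1}\preceq(1-\eta|W|)^{-1}F'D_jF$. Hence, for $x\in E_s$,
$$x'D_0x\le\eta\,(1-\eta|W|)^{-k}|F^kx|^2\to0 .$$
Thus $D_0E_s=0$, and (10) carries this property to all later $D_j$.

If $M=\infty$, Lemma 16(1) also gives $D_0E=0$. Then $D_0=0$, a contradiction. So $M$ is finite, and $k_i-m_i$ is constant along a further subsequence. ∎

We record one consequence: **$\Pi(\cdot)$ is continuous on $[\bar\lambda,\infty]$.** Indeed, given $\lambda^i\to\lambda$ in this interval, choose $k_i\to\infty$ with $P_{k_i}(\lambda^i)-\Pi(\lambda^i)\to0$, and take $N_i=2k_i$.

From here on, $E$, $E_s$, $W$ and $\Theta$ refer to $\bar\Pi$.

**Lemma 19 (Exit layer).** *Let the system be degenerate, and write $P_k=P_k(\lambda_1(N))$.*

1. *We have $\lambda_1(N)<\bar\lambda$. There are indices $k_N\le N-1$ with $|G'P_{k_N}G|=\lambda_1(N)$ and $N-k_N$ bounded.*
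2. *One can take $k_N=N-1$ for infinitely many $N$, and for all $N$ if $P_f\preceq\Phi_{\bar\lambda}(P_f)$.*
3. *Every sequence of horizons tending to infinity has a subsequence on which $P_{N-1-j}-\bar\Pi\to\Delta^{(j)}$ for all $j\ge0$. The limits satisfy $\Delta^{(j)}\succeq0$, $\Delta^{(j)}E_s=0$ and $\bar\Pi+\Delta^{(j)}=\Phi_{\bar\lambda}(\bar\Pi+\Delta^{(j+1)})$. Moreover*
$$|G'(\bar\Pi+\Delta^{(j)})G|\le\bar\lambda\ \text{ for all }j,\quad\text{with equality for some }j. \tag{13}$$

**Proof.** If all $N$ admissibility inequalities are strict, the multiplier can be decreased. They are strict at $\bar\lambda$, because $P_k(\bar\lambda)\preceq\bar\Pi$. So $\lambda_1(N)<\bar\lambda$ and $k_N$ exists. For fixed $k$ we have $P_k\to P_k(\bar\lambda)\preceq\bar\Pi$, so $k_N\to\infty$. By degeneracy, no subsequence of $P_{k_N}$ tends to $\bar\Pi$. Lemma 18 therefore bounds $N-k_N$.

Whenever $\lambda_1(N)>\lambda_1(N-1)$, the inequality at $N-1$ is active, since otherwise the multiplier could be decreased. By Lemma 17 this happens infinitely often. If $P_f\preceq\Phi_{\bar\lambda}(P_f)$, then (8) makes $P_k$ nondecreasing, so the inequality at $N-1$ is always active.

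Item 3 follows from Lemma 18, item 1 and a diagonal argument. ∎

For a simple resonance let $\nu=\dim E$. If $\nu=1$, use the notation of (2) with $\theta\in\{0,\pi\}$, $U(\varphi)=\cos\varphi$, $C=[\,1\ \ 0\,]$ and $W_{11}=-1$.

**Lemma 20 (Continuation of the steady state).** *Let the resonance be simple. Then the normalization $\operatorname{Tr}W_{11}=-\nu$ is possible and $Y$ is uniquely defined. If $P_f\prec\bar\Pi$, then $Z_f$ is defined. For small complex $t$ there is an analytic family of symmetric fixed points $X(t)$ at multipliers $\lambda(t)$, real for real $t$, with*
$$X(t)=\bar\Pi+tC'C+O(t^2),\qquad\lambda(t)=\bar\lambda+\beta t^2+O(t^3),\qquad\beta>0 .$$
*An analytic similarity $I+O(t)$ brings $F(t)=F_{\lambda(t)}(X(t))$ to the form*
$$\operatorname{diag}\big(r(t)U(\theta(t)),F_s(t)\big),\qquad r(t)=1+t+O(t^2),\quad\theta(t)=\theta+O(t^2),$$
*where $\theta(t)=\theta$ if $\nu=1$.*

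**Proof.** By the definition of $\Theta$, $\operatorname{Tr}W_{11}=-\operatorname{Tr}\Theta_{11}<0$. Scaling the first $\nu$ coordinates gives the normalization.

On symmetric matrices, the maps $Y\mapsto Y-\bar FY\bar F'$ and $\Delta\mapsto\Delta-\bar F'\Delta\bar F$ have kernel spanned by $C'C$. Each is a bijection of the subspace with traceless $(1,1)$ block. This defines $Y$. By (12), $(P_f-\bar\Pi)^{-1}+W_k\preceq-\bar\Pi^{-1}+W_k\preceq-\Theta$ for $k\ge1$. Since $(W_k)_{22}\to Y_{22}$, the block inverted in $Z_f$ is negative definite.

With $\ell=\lambda-\bar\lambda$, expansion of $\Phi$ gives
$$\Phi_\lambda(\bar\Pi+\Delta)-\bar\Pi=\bar F'\Delta\bar F-\bar F'\Delta W\Delta\bar F-\ell\bar J'\bar J+O(|\Delta|^3+|\ell||\Delta|+|\ell|^2).$$
By Lemma 16(2), $\operatorname{Tr}(\bar J'\bar J)_{11}>0$. Therefore the linear map
$$(\Delta,\ell)\mapsto(\Delta-\bar F'\Delta\bar F+\ell\bar J'\bar J,\ \operatorname{Tr}\Delta_{11})$$
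is bijective. The analytic implicit function theorem solves the fixed point equation together with $\operatorname{Tr}\Delta_{11}=\nu t$. At first order, $\Delta=tC'C$ and $\ell=0$. At second order, the trace of the $(1,1)$ block gives $\beta=\nu/\operatorname{Tr}(\bar J'\bar J)_{11}$.

Finally, $F(t)=\bar F-tWC'C\bar F+O(t^2)$. Each unit eigenvector $y$ of $U(\theta)$ satisfies $y^*W_{11}y=\operatorname{Tr}W_{11}/\nu=-1$. The resonant eigenvalues are simple, so they continue as $e^{\pm i\theta}(1+t+O(t^2))$. Their analytic eigenvectors and the complementary spectral projection give the similarity. ∎

**Lemma 21 (Passage across the plateau).** *Let the resonance be simple, let $P_f\prec\bar\Pi$, and write $P_k=P_k(\lambda_1(N))$. Then:*

1. *$\lambda_1(N)=\bar\lambda-\beta\pi^2N^{-2}+O(N^{-3})$.*
2. *There is a bounded complex sequence $\xi^{(N)}$ such that, for each fixed $j\ge0$,*
$$(P_{N-1-j}-\bar\Pi)_{11}\big[(\xi^{(N)}+j)I+Z((N-1-j)\theta)\big]\to I .$$
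3. *$|dP_N/d\lambda|=O(N^3)$ at $\lambda_1(N)$.*

**Proof.** Put $\sigma=((\bar\lambda-\lambda_1(N))/\beta)^{1/2}$, which is positive and tends to zero. Choose $t=i\sigma+O(\sigma^2)$ with $\lambda(t)=\lambda_1(N)$. Apply (10) at the complex fixed point $X(t)$:
$$P_k-X(t)=F(t)'^kM_k^{-1}F(t)^k,\qquad M_k=(P_f-X(t))^{-1}+W_k(t). \tag{14}$$

*Reduction to the resonant block.* Use the coordinates of Lemma 20. Put
$$\omega=-\operatorname{Tr}W(t)_{11}/\nu=1+O(\sigma),\qquad g_k=\sum_{j<k}r^{2j},\qquad\xi_k=-\omega g_kr^{-2k}.$$
The map $Y\mapsto Y-F(t)YF(t)'$ preserves the subspace with traceless $(1,1)$ block and remains invertible on it. Let $Y(t)=Y+O(\sigma)$ be the preimage of $W(t)+\omega C'C$ in that subspace. Then
$$W_k(t)=Y(t)-F(t)^kY(t)F(t)'^k-\omega g_kC'C .$$

Consider indices $k\le N$ with $k\to\infty$ and $k\sigma$ bounded. For these,
$$r^{2k}=e^{2ik\sigma}+O(\sigma),\qquad U(k\theta(t))=U(k\theta)+O(\sigma),\qquad F_s(t)^k\to0 .$$
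Summing the geometric series gives
$$|\xi_k|=|\sin k\sigma|/\sigma+O(1). \tag{15}$$
The $(1,2)$ and $(2,2)$ blocks of $M_k$ tend to those of $(P_f-\bar\Pi)^{-1}+Y$. The Schur complement of the $(2,2)$ block is therefore
$$Z_f-r^{2k}U(k\theta)Y_{11}U(k\theta)'-\omega g_kI+o(1).$$
Insert this in (14) and use $r^{-2k}-1=O(\sigma|\xi_k|)$. Since $P_k$ is bounded by Lemma 18, returning to the fixed coordinates costs $O(\sigma)$. We obtain
$$(P_k-\bar\Pi)_{11}=\big[\xi_kI+Z(k\theta)+o(1+|\xi_k|)\big]^{-1}+o(1). \tag{16}$$
In particular, this block tends to zero if and only if $|\xi_k|\to\infty$.

*Item 1.* Suppose that $N-\pi/\sigma\to\infty$ along a subsequence. At $k=\lfloor\pi/\sigma\rfloor$, (15) bounds $\xi_k$, while Lemma 18 gives $P_k\to\bar\Pi$. This contradicts (16), so $N\le\pi/\sigma+O(1)$.

At the active index $k_N$ of Lemma 19, every limit point of $P_{k_N}-\bar\Pi$ is nonzero and vanishes on $E_s$. Its $(1,1)$ block is thus nonzero. By (15) and (16), $\sin(k_N\sigma)=O(\sigma)$. Since $k_N\to\infty$ and $k_N\sigma\le\pi+O(\sigma)$, we get $k_N=\pi/\sigma+O(1)$. Hence $N=\pi/\sigma+O(1)$, which gives item 1.

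*Item 2.* For $k=N-O(1)$, (15) now bounds $\xi_k$, and $\xi_{k-1}-\xi_k=\omega r^{-2k}\to1$. Take $\xi^{(N)}=\xi_{N-1}$ in (16).

*Item 3.* By (14) and the boundedness of $P_N$, the Schur complement in $M_N$ has a bounded inverse. Hence $M_N^{-1}$ is bounded. The powers $F(t)^j$, $j\le N$, are uniformly bounded, so their $t$-derivatives are $O(N)$ and $dW_N/dt=O(N^2)$. Identity (14) holds in a neighborhood of the chosen $t$, and differentiating it gives $dP_N/dt=O(N^2)$. Finally, $|d\lambda/dt|\sim2\beta\pi/N$. ∎

### 7.1 Proofs of Main Results

**Proof of Proposition 5.** Lemma 16(3) gives $\rho(F_\lambda(\Pi(\lambda)))<1$ for $\lambda>\bar\lambda$. Continuity of $\Pi$ then gives $\rho(\bar F)\le1$.

For each fixed $k$, $P_k$ is continuous on the compact interval $[\lambda_1(k),\infty]$. Along any sequence with $k\to\infty$, Lemmas 17 and 18 give a bounded subsequence. This proves the uniform bound.

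If the estimate failed for every $d$, it would fail along a sequence with $k_i\to\infty$ and $N_i-k_i\to\infty$. By Lemma 17 we may assume $\lambda^i\to\lambda\in[\bar\lambda,\infty]$. This contradicts Lemma 18 and the continuity of $\Pi$. If $\rho(\bar F)<1$, then $E_s=\mathbb R^n$ in Lemma 18 for every $\lambda$. Every limit point is then zero, with no condition on $N_i-k_i$. ∎

**Proof of Proposition 6.**

*Optimal level.* By (9) and $Q\succ0$, the gain $\bar K$ is stabilizing and $\Gamma(\bar K)\le\bar\lambda$. Conversely, let $\Gamma(K)<\lambda$. The bounded real lemma [16] provides $X\succ0$ such that, for all $x$ and $w$,
$$x'(Q+K'RK)x-\lambda|w|^2+|X^{1/2}((A+BK)x+Gw)|^2\le x'Xx. \tag{17}$$
Thus $X$ is admissible at $\lambda$ and $\Phi_\lambda(X)\preceq X$. The orbit of $X$ is admissible, and the orbit of $0$ stays below $X$. It follows that $\lambda\ge\bar\lambda$ and $X\succeq\Pi(\lambda)$. Hence $\min\Gamma=\bar\lambda$. Item 1 follows from Proposition 5 and Lemma 17.

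*Asymptotically optimal gains agree with $\bar K$ on $E$.* In (17), replace $X$ on the left by $\Pi(\lambda)$ and take $w=J_\lambda(\Pi(\lambda))x$. By (9),
$$X\succeq\Pi(\lambda)+\big(K-K_\lambda(\Pi(\lambda))\big)'R\big(K-K_\lambda(\Pi(\lambda))\big).$$
The right side therefore has an admissible orbit at $\lambda$.

Now let $K^i\to K$ with $\Gamma(K^i)\to\bar\lambda$, and choose $\lambda^i>\Gamma(K^i)$ with $\lambda^i\to\bar\lambda$. By continuity, $\bar\Pi+(K-\bar K)'R(K-\bar K)$ has an admissible orbit at $\bar\lambda$. Lemma 16(1) gives
$$(K-\bar K)E=0. \tag{18}$$

*Exit gains violate (18).* Let $\bar\Pi+\Delta$ be admissible at $\bar\lambda$ with $\Delta E_s=0$, and suppose that $K=K_{\bar\lambda}(\bar\Pi+\Delta)$ satisfies (18). Put $L=(I+\bar\Pi S_{\bar\lambda})^{-1}\Delta$. By (11) and $\bar FE=E$, the matrix $B'L(I+W\Delta)^{-1}$ vanishes on $E$. It also vanishes on $E_s$, so $B'L=0$. Assumption 2 gives $G'L=0$. Then $S_{\bar\lambda}L=0$, so $L=\Delta$ and
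$$G'\Delta=0. \tag{19}$$

Let the system be degenerate, and restrict to the infinitely many horizons with $k_N=N-1$. Every limit in Lemma 19 satisfies $|G'(\bar\Pi+\Delta^{(0)})G|=\bar\lambda$, so $G'\Delta^{(0)}\ne0$. In particular $E\ne\{0\}$, and thus $\rho(\bar F)=1$. If $\Gamma(K_0(N))\to\bar\lambda$ along a subsequence of these horizons, (18) and (19) give a contradiction. This proves item 2.

For item 3, all horizons have $k_N=N-1$, and $\Delta^{(j)}\succeq\Delta^{(j+1)}\succeq0$. By (10), $\operatorname{rank}\Delta^{(j)}\le\operatorname{rank}\Delta^{(j+1)}$. Hence all $\Delta^{(j)}$ have the same range, and $G'\Delta^{(j)}\ne0$ for every $j$. The same contradiction applies to $K_j(N)$. ∎

**Proof of Proposition 7.** The limits in Lemma 19 have the form $\Delta^{(j)}=t_jcc'$ with $t_j\ge0$. By (10),
$$t_j=\frac{t_{j+1}}{1+t_{j+1}c'Wc}.$$
Since $c'Wc=-c'\Theta c<0$, we have $t_j\ge t_{j+1}$. Equality in (13) therefore holds at $j=0$, which says that $t_0h=1$. All subsequential limits coincide, and the gain converges by continuity. ∎

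**Proof of Proposition 8.** From any sequence of horizons, take a subsequence as in Lemma 19 on which also $\xi^{(N)}\to\xi$ and $\varphi_N\to\varphi$ modulo $2\pi$. Lemma 21(2) gives
$$\Delta^{(j)}=C'Z_j^{-1}C,\qquad Z_j=(\xi+j)I+Z(\varphi-j\theta).$$
Since $\Delta^{(j)}$ is real and positive semidefinite, $\xi$ is real and $Z_j\succ0$. By Schur complements, (13) says that $Z_j-H\succeq0$ for all $j$, with a singular matrix for some $j$. This is the equation $\xi=\tau(\varphi)$. By continuity of $\tau$ and $Z$, (3) holds along the subsequence. The original sequence was arbitrary, so (3) follows. ∎

**Proof of Proposition 10.** 1. In Section 5.2, choose $s$ so that the limit (6) exceeds $\rho_0$. Assumptions 1 and 2 and the inequality $\rho(A)<1$ persist for nearby data, since $B$ is invertible.

Include the data as parameters in the implicit function argument of Lemma 20. The resonant eigenvalue $r$ has $\partial r/\partial t=1$ at the reference point. For nearby data there is thus a small real $t$, depending continuously on the data, with $r=1$. The corresponding fixed point is positive definite and strictly admissible, and the other eigenvalue of $F$ lies inside the unit circle. By Lemma 16(4), this fixed point is the steady state. The perturbed system therefore has a real resonance. Its limit gain in Proposition 7 is continuous in the data and independent of $P_f$.

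2\. Use the family (7) with the first terminal weight of Section 5.3. The leading expression in (3) is continuous in $(\theta,\varphi)$ near $(\pi/2,0)$ and $(\pi/2,\pi/2)$. The closed-loop spectral radii at these two points are $72/49$ and $6/49$.

Choose $\theta$ close to $\pi/2$ with $\theta/\pi$ irrational. There are then two open arcs of phases on which the limiting spectral radius is above $1.4$ and below $0.2$, respectively. By Weyl's theorem, $\varphi_N$ is equidistributed along every arithmetic progression. The claim follows from (3). ∎

**Proof of Proposition 11.** Choose $0<a_0\le a_1$ with $Q\succeq a_0I$ and with $a_1$ a uniform bound as in Proposition 5. Put $\eta=a_0/(2a_1)$. By that proposition and $P_{N-1}\succeq Q$, there is a $d\ge2$ such that
$$P_N(\lambda)\preceq(1+\eta)P_{N-1}(\lambda)\qquad\text{for }N\ge d,\quad\lambda\ge\lambda_1(N+d). \tag{20}$$
Define $V(x)=\min_{\lambda\ge\mu}[x'P_N(\lambda)x+\alpha(\lambda-\mu)]$. Then $a_0|x|^2\le V(x)\le a_1|x|^2$.

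Let $\lambda$ be the minimizer at $x$ and let $y$ be the successor state. Put $\tilde\lambda=\max\{\lambda,\lambda_1(N+d)\}$ and $\epsilon=\max\{\lambda_1(N+d)-\mu,0\}$. Using (20), monotonicity in $\lambda$, and (9) with $w=0$,
$$
\begin{aligned}
V(y)&\le y'P_N(\tilde\lambda)y+\alpha(\tilde\lambda-\mu)\\
&\le(1+\eta)\,y'P_{N-1}(\lambda)y+\alpha(\lambda-\mu)+\alpha\epsilon\\
&\le(1+\eta)\big(x'P_N(\lambda)x-x'Qx\big)+\alpha(\lambda-\mu)+\alpha\epsilon\\
&\le V(x)-\tfrac12a_0|x|^2+\alpha\epsilon\ \le\ (1-\eta)V(x)+\alpha\epsilon .
\end{aligned}
$$
Iteration gives (4). If $\rho(\bar F)<1$, then (20) holds for all $\lambda\ge\lambda_1(N)$, and we may take $\tilde\lambda=\lambda$ and $\epsilon=0$. ∎

**Proof of Proposition 12.** Lemma 21(1) gives $\lambda_1(N+d)-\lambda_1(N)=O(N^{-3})$. Both upper bounds follow from (4).

By Lemma 21(3), there is a $b_1>0$ such that the objective in (1) has positive derivative at $\lambda_1(N)$ whenever $|x|\le b_1\sqrt\alpha N^{-3/2}$. By convexity, the law equals $K_0(N)x$ on this ball. If $\rho(A+BK_0(N))>1$, there are trajectories that start arbitrarily close to the origin and leave the ball. ∎
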